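# How Often the Surface of the Slab Support Vector Machine Can Sweep a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

With the Gaussian kernel, the slab support vector machine (slab SVM) turns $n$ points in $\mathbb R^d$ into a family of solids, one for every slab width. Eigensatz, Giesen and Manjunath showed that the underlying solution path is piecewise linear and conjectured that it can have exponentially many bends. A bend need not be visible, so we ask how often the solid itself can change substantially. For fixed $d\ge3$ we show that, in the worst case, a ball whose radius is the kernel width lies alternately inside and outside the solid $n^{\Theta(n^{1/d})}$ times. Approximating the family up to constant volume likewise takes $n^{\Theta(n^{1/d})}$ parameter intervals in the worst case. The construction, which uses tightly clustered points, also proves the conjecture for the Gaussian kernel in $\mathbb R^3$.

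## 1 Introduction

When a shape depends on a parameter that is hard to choose, one can compute it for all parameter values and choose afterwards. This works for alpha shapes [Ede95], whose spectrum has polynomial size in fixed dimension. Eigensatz, Giesen and Manjunath [EGM08] proposed the same approach for surface reconstruction with the slab SVM [SGS04], where the parameter is the slab width $\delta$. They proved that the solution is piecewise linear in $\delta$, and conjectured that the number of pieces can be exponential.

Many pieces alone would not defeat the proposal. For the Gaussian kernel, $O(n/\theta^2)$ intervals always suffice to approximate the normalized implicit function with uniform error $\theta\le1$ (Lemma 2). One may therefore hope for a spectrum of polynomial size that captures all visible changes of the surface. We show that no such spectrum exists in general.

Take the kernel width as the unit of length. Let $S_d(n,r)$ be the largest number of times that the surface reconstructed from $n$ points can pass completely across a ball of radius $r$ as $\delta$ varies. For fixed $d\ge3$, large $n$ and $0\le r\le c_0n^{1/(2d)}$, where $c_0>0$ depends on $d$, we prove

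$$\log S_d(n,r)=\Theta\Big(\min\Big\{n,\ n^{1/d}\log\frac{n^{1/d}}{r^2}\Big\}\Big).$$

In $\mathbb R^3$, for example, a ball of radius $n^{1/7}$ can be swallowed and released $n^{\Theta(n^{1/3})}$ times. We also obtain matching bounds for approximating the spectrum in volume. These are worst-case statements. Our lower bound uses tight clusters and very small values of $\delta$, not dense samples of a fixed surface.

The closest earlier lower bounds count bends. Gärtner, Jaggi and Maria [GJM12] obtained $\Omega(2^{n/2})$ bends for the classification SVM, and Mairal and Yu [MY12] obtained $(3^p+1)/2$ pieces for the Lasso with $p$ variables. In both constructions the dimension grows with the input. Giesen et al. [GMLS12] showed that $\Theta(1/\sqrt\varepsilon)$ solutions are needed, and suffice, to approximate concavely parameterized problems in objective value. In our results the dimension is fixed and the error is measured on the reconstructed shape.

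## 2 The slab SVM

Let $\phi(y)=e^{-|\,\cdot\,-y|^2/2}$, and let $\mathcal H$ be the reproducing kernel Hilbert space of this kernel on $\mathbb R^d$. Note that $\sup|g|\le\|g\|$ for $g\in\mathcal H$. For distinct points $y_1,\dots,y_n$ and $\delta>0$, the slab SVM is

$$\min_{w,\rho}\ \tfrac12\|w\|^2-\rho\quad\text{s.t.}\quad \rho\le w(y_i)\le\rho+\delta\ \text{ for all } i.$$

Its solution $(w_\delta,\rho_\delta)$ is unique, continuous and piecewise linear in $\delta$ [EGM08]. The *state* of $y_i$ records whether its lower constraint, its upper constraint or neither is tight. A feasible pair is optimal exactly when $w=\sum\gamma_i\phi(y_i)$ with $\sum\gamma_i=1$ and the following *sign rule* holds: $\gamma_i>0$ only if the lower constraint is tight, and $\gamma_i<0$ only if the upper one is.

To remove $\rho$, let $g_\lambda$ be the solution of

$$\min_g\ \|g\|^2\quad\text{s.t.}\quad 1\le g(y_i)\le1+\lambda\ \text{ for all } i.\tag{1}$$

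**Lemma 1** *We have $\rho_\delta>0$. The map $\delta\mapsto\lambda=\delta/\rho_\delta$ is a monotone bijection of $(0,\infty)$ onto itself, and $w_\delta/\rho_\delta=g_\lambda$.*

**Proof.** The $\phi(y_i)$ are linearly independent, so $w_\delta\neq0$. The sign rule gives $0<\|w_\delta\|^2=\sum\gamma_iw_\delta(y_i)\le\rho_\delta$. Feasibility and the sign rule are the optimality conditions of (1), so $w_\delta/\rho_\delta=g_\lambda$.

Conversely, let $g_\lambda=\sum\gamma_i'\phi(y_i)$. Then $0<\|g_\lambda\|^2\le\sum\gamma_i'$. With $\rho=1/\sum\gamma_i'$, the pair $(\rho g_\lambda,\rho)$ is optimal for $\delta=\lambda\rho$. This inverts the map, and a continuous bijection of an interval is monotone. □

We often compute with power series. Put $E(x)=e^{|x|^2/2}$. Multiplication by $E$ is an isometry from $\mathcal H$ onto the Fock space $\mathcal F$ of real series $F=\sum F_\alpha x^\alpha$ with $\|F\|^2=\sum\alpha!F_\alpha^2<\infty$. The inner product is rotation invariant, and for every polynomial $Q$,

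$$\langle F,Qe^{\langle y,\cdot\rangle}\rangle=(Q(\partial)F)(y).\tag{2}$$

Although $E\notin\mathcal F$, we use (2) to define $\langle E,R\rangle$ for every *exponential polynomial* $R$, that is, for every finite sum of functions $Qe^{\langle y,\cdot\rangle}$. Multiplying a polynomial of degree less than $j$ by a linear form of unit length increases its norm by a factor of at most $\sqrt j$. To see this, rotate the form to $x_1$.

Below, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

## 3 Sweeps and approximations

The reconstructed *solid* is $\Omega_\delta=\{w_\delta\ge\rho_\delta\}$, and the reconstructed *surface* is $\{w_\delta=\rho_\delta\}$. A closed ball is *inside* at $\delta$ if $w_\delta>\rho_\delta$ on all of it, and *outside* if $w_\delta<\rho_\delta$ on all of it. It is *swept $N$ times* if it is alternately inside and outside at some values $\delta_0<\dots<\delta_N$. Let $S_d(n,r)$ be the largest such $N$ over all samples of at most $n$ points and all balls of radius $r\ge0$.

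An *$\varepsilon$-approximation* of the spectrum is a partition of $(0,\infty)$ into intervals, with one measurable set for each interval. For every $\delta$ in the interval, the symmetric difference of this set and $\Omega_\delta$ must have volume at most $\varepsilon$. Let $A_d(n,\varepsilon)$ be the least number of intervals that suffices for every sample of at most $n$ points.

If a ball of volume greater than $2\varepsilon$ is swept $N$ times, every $\varepsilon$-approximation has more than $N$ intervals. The same holds for approximating the surface within Hausdorff distance $r/2$, where $r$ is the radius of the ball. Indeed, the surface misses the ball at each $\delta_i$ and meets its center between any two of them.

By Lemma 1 we may study these quantities using $g_\lambda-1$ in place of $w_\delta-\rho_\delta$.

## 4 Flat solutions

The function $g_\lambda$ makes only few large moves. Many sweeps are therefore possible only where it is very close to the constant $1$. The next three lemmas make this precise and limit how close it can be. In this section $k=\lceil n^{1/d}\rceil$.

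**Lemma 2** *We have $\|g_\lambda\|^2\le Cn$. For $0<\theta\le1$, the range of $\lambda$ splits into at most $Cn/\theta^2$ intervals, on each of which $\|g_\lambda-g_{\lambda'}\|\le\theta$.*

**Proof.** The first claim is a bound for sparse Fourier sums; see [EMM20] for such bounds on the line. Let $g=\sum\gamma_j\phi(y_j)$ take the value $1$ at all sample points. It is feasible for every $\lambda$, so it suffices to bound $\|g\|$. With $U(\omega)=\sum\gamma_je^{\mathrm i\langle\omega,y_j\rangle}$,

$$U(0)=\|g\|^2=(2\pi)^{-d/2}\int|U(\omega)|^2e^{-|\omega|^2/2}\,d\omega .$$

Let $U_1,\dots,U_n$ be an orthonormal basis of the span of these exponentials in $L^2$ of the unit ball. By averaging, some $\omega_0$ in this ball has $\sum|U_j(\omega_0)|^2\le Cn$. The function $U(\cdot-\omega_0)$ lies in the span, so Cauchy–Schwarz gives

$$\|g\|^4=|U(0)|^2\le Cn\int_{|\omega|\le2}|U|^2\le Cn\|g\|^2 .$$

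For $\lambda'<\lambda$, the function $g_{\lambda'}$ is feasible at $\lambda$. Hence $\langle g_{\lambda'}-g_\lambda,g_\lambda\rangle\ge0$, and so $\|g_{\lambda'}-g_\lambda\|^2\le\|g_{\lambda'}\|^2-\|g_\lambda\|^2$. Split the range according to the value of the monotone function $\lfloor\|g_\lambda\|^2/\theta^2\rfloor$. □

The next proof is a low-rank argument of the kind used for Gaussian mixtures by Ma, Wu and Yang [MWY24].

**Lemma 3** *If $g$ is a linear combination of $\phi(y_1),\dots,\phi(y_n)$ and $B$ is a ball of radius $0<r\le\sqrt k$, then $\sup_B|g-1|\ge(cr^2/k)^{dk}$.*

**Proof.** Translate the center of $B$ to the origin. Let $h=r/(2k\sqrt d)$ and $X=\{0,h,\dots,kh\}^d$, so that $X+X\subset B$. Since $|X|>n$, there is a unit vector $(v_x)_{x\in X}$ with $\sum_xv_xe^{\langle y_i,x\rangle}=0$ for all $i$. As $gE$ is a combination of the $e^{\langle y_i,\cdot\rangle}$, we get $\sum_{x,x'}v_xv_{x'}(gE)(x+x')=0$. Therefore $\Phi=\sum_xv_xE(x)e^{\langle x,\cdot\rangle}$ satisfies

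$$\|\Phi\|^2=\sum_{x,x'}v_xv_{x'}E(x+x')\big(1-g(x+x')\big)\le|X|\,e^{k/2}\sup_B|g-1| .$$

Let $\ell_x$ be the tensor product Lagrange polynomial of the grid point $x$. It is a product of $dk$ factors, each a coordinate minus a number in $[0,r]$, divided by a number of modulus at least $(h^kk!/2^k)^d$. Each factor increases the norm by a factor of at most $2\sqrt{dk}$. So $\|\ell_x\|^2\le(Ck/r^2)^{dk}$.

Since $|v_x|\le|v_xE(x)|=|\langle\Phi,\ell_x\rangle|$, we have $1\le|X|\,\|\Phi\|^2(Ck/r^2)^{dk}$. Combine the two estimates, using $|X|^2e^{k/2}\le C^k$. □

**Lemma 4** *There is $C_0=C_0(d)$ such that, for $0<\varepsilon\le1$ and $\theta=(\varepsilon/(C_0n))^{12dk}$, the set $Z=\{|g_\lambda-1|\le\theta\}$ has volume at most $\varepsilon$ for every $\lambda$.*

**Proof.** Write $g=g_\lambda$, $s=(\varepsilon/(C_0n))^2$ and $J=6dk$, so that $\theta=s^J$. For large $C_0$ we have $\theta\le1/4$ and, by Lemma 2, $s\|g\|\le1/4$. Lemma 3 then gives $\sup_B|g-1|\ge s^{3dk}=\sqrt\theta$ on every ball $B$ of radius $s$.

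Differentiating the kernel shows that the $j$-th derivative of $g$ in a unit direction is at most $\|g\|\sqrt{(2j-1)!!}\le\|g\|\,j!$ in modulus. So on $B$, the function $g-1$ is within $\theta$ of its Taylor polynomial $T$ of degree $J$ at the center. Hence $\sup_B|T|\ge\sqrt\theta/2$, while $|T|\le2\theta$ on $Z\cap B$.

The inequality of Brudnyi and Ganzburg [BG73] states that

$$\sup_B|T|\le\Big(\frac{4d\operatorname{vol}B}{\operatorname{vol}Z'}\Big)^J\sup_{Z'}|T|$$

for a polynomial $T$ of degree at most $J$, a convex body $B\subset\mathbb R^d$ and a subset $Z'\subset B$ of positive measure. It yields $\operatorname{vol}(Z\cap B)\le8d\sqrt s\operatorname{vol}B$.

Cover $Z$ by the balls of radius $s$ around a maximal $s$-separated subset of $Z$. No point lies in more than $3^d$ of these balls, and $g\ge1/2$ on each of them. The Fourier transform of the kernel is bounded, so $\int g^2\le C\|g\|^2\le Cn$. Thus the balls have total volume at most $Cn$, and $\operatorname{vol}Z\le Cn\sqrt s\le\varepsilon$. □

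## 5 Two building blocks

From now on $d\ge3$. We write $x=(p,q)$ with $p=(p_1,p_2)\in\mathbb R^2$ and $q\in\mathbb R^{d-2}$, and denote the first coordinate of $q$ by $z$. The integer $k\ge3$ is now a free odd parameter, and

$$D=3k,\qquad K=4k.$$

Our sample has two parts. A *chain* along the $z$-axis produces a rapidly oscillating but very weak signal. A *screen* at the origin lets this signal appear in degree $D$ of the Taylor series of $g_\lambda-1$, and suppresses everything else below degree $K$.

Very flat Gaussian mixtures are known [PW20], but their weights are chosen freely. Here the optimization chooses the weights, and flatness has to survive the presence of the chain.

Both parts consist of shrinking clusters. We say that point sets $Y_\eta$ *realize* a finite-dimensional space $\mathcal L$ of exponential polynomials if $|Y_\eta|=\dim\mathcal L$ and, for every $R\in\mathcal L$, there are linear combinations $R_\eta$ of the functions $e^{\langle y,\cdot\rangle}$, $y\in Y_\eta$, such that

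$$\|R_\eta-R\|\to0\quad\text{and}\quad\langle E,R_\eta\rangle\to\langle E,R\rangle\qquad(\eta\to0).$$

In each case below, both limits follow from Taylor's theorem, because on a compact set any fixed derivative of $F\in\mathcal F$ is bounded by a constant times $\|F\|$.

### 5.1 The screen

As in Gaussian quadrature, orthogonality provides the gap between $D$ and $K$.

**Lemma 5** *There is a product $P$ of $D$ real linear forms of unit length on $\mathbb R^2$ such that*

*(a) $\langle PQ,|p|^j\rangle=0$ for all polynomials $Q$ and all even $j<K$;*

*(b) $P(p)\ge(|p|/6)^D$ whenever the angle between $p$ and $e_2=(0,1)$ is at most $\pi/32$;*

*(c) $\|P\|^2\le D!$.*

**Proof.** The monic orthogonal polynomials $\pi_j$ for the weight $(1-v^2)^{k-1/2}$ on $[-1,1]$ satisfy the Gegenbauer recurrence [Sze75]

$$\pi_{j+1}=v\pi_j-\beta_j\pi_{j-1},\qquad4\beta_j=1-\frac{k(k-1)}{(j+k)(j+k-1)} .$$

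For $j<k$ we have $4\beta_j\le3/4$. The zeros of $\pi_k$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\beta_1},\dots,\sqrt{\beta_{k-1}}$. Hence their moduli are at most $\sqrt3/2$. Since $k$ is odd, the zeros are $0$ and $\pm v_i$ for $1\le i\le(k-1)/2$. Put

$$P_0=p_2^{2k}\,p_1\prod_i\big((1-v_i^2)p_1^2-v_i^2p_2^2\big).$$

This is a product of $D$ linear forms of unit length, which gives (c). Also $P_0(\cos\vartheta,\sin\vartheta)=\sin^{2k}\vartheta\;\pi_k(\cos\vartheta)$.

For (a) we may assume that $Q$ is homogeneous of degree $j-D<k$. Averaging over rotations shows that $\langle P_0Q,|p|^j\rangle$ is a multiple of the integral of $P_0Q$ over the unit circle. On the circle, $Q=Q_0(\cos\vartheta)+\sin\vartheta\,Q_1(\cos\vartheta)$ with $\deg Q_0<k$. The second term contributes zero by symmetry, and the first by the orthogonality of $\pi_k$.

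For $\pi/16\le\vartheta\le\pi/8$, both $\sin\vartheta$ and $\cos\vartheta$ exceed $1/6$, and $\cos^2\vartheta-v_i^2>1/36$. We obtain $P$ by rotating this sector so that it is centered at $e_2$. □

Let $V_j$ be the space of homogeneous polynomials of degree $j$ in $p$ that are orthogonal to all multiples of $P$, and let $V=\bigoplus_{j<K}V_j$. Then $V$ contains all polynomials of degree less than $D$, and it contains $|p|^j$ for even $j<K$. Moreover $\dim V\le DK$. Let $W$ be the space of polynomials in $q$ of degree less than $K$ in each variable.

The following lemma is an instance of the least interpolation of de Boor and Ron [dBR90]. We give a direct proof.

**Lemma 6** *The space $V\otimes W$ is realized by point sets that shrink to the origin.*

**Proof.** Add constants to the linear factors of $P$ to obtain a polynomial $\tilde P$ that vanishes on $D$ distinct lines. Every polynomial vanishing on these lines is a multiple of $\tilde P$. So the polynomials of degree less than $K$ restrict to a space of dimension $\dim V$ on the union of the lines. Choose a set $Y$ of $\dim V$ points on the lines on which no nonzero member of this space vanishes identically.

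Let $Q\in V_j$ with $j<K$. If a polynomial $T$ of degree at most $j$ vanishes on $Y$, it is a multiple of $\tilde P$. Its part of degree $j$ is then a multiple of $P$, and so $\langle T,Q\rangle=0$. Hence there are weights $\nu_y$ with $\langle T,Q\rangle=\sum_{y\in Y}\nu_yT(y)$ for all $T$ of degree at most $j$.

Let $q^\alpha\in W$. Divided differences give weights $\nu'_u$ on $Y'=\{1,\dots,K\}^{d-2}$ such that $\sum_u\nu'_uu^{\alpha'}$ equals $\alpha!$ for $\alpha'=\alpha$, and vanishes unless $\alpha'\ge\alpha$ in every coordinate. By Taylor's theorem,

$$\eta^{-j-|\alpha|}\sum_{y,u}\nu_y\nu'_uF(\eta y,\eta u)\ \longrightarrow\ \langle F,Qq^\alpha\rangle .$$

So the sets $\eta(Y\times Y')$ realize $V\otimes W$. □

### 5.2 The chain

Let $\mu>0$ be a small absolute constant, fixed in Lemma 8, and assume $k\ge\ln(1/\mu)$. Let $m\ge1$ and $M=2m+2$. For $0\le i\le M$, *site* $i$ is the point $o_i$ on the $z$-axis at height

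$$z_i=4\sqrt k+(M-i)\sqrt{2\ln(1/\mu)} .$$

The functions $\kappa_i=e^{z_iz-z_i^2/2}$ satisfy $\langle\kappa_i,\kappa_l\rangle=\mu^{(i-l)^2}$. Put $u_j=(2,(-1)^{j+1})/\sqrt5$. At each site we place a cluster whose points differ from $o_i$ only in $p$.

| Site $i$ | Values of $p$ | Realized functions, each times $\kappa_i$ |
|---|---|---|
| $0$ | $(s,\,s^2/\sqrt2)$ for $s=0,\eta,2\eta$ | $1,\ \ p_1,\ \ p_2+p_1^2/\sqrt2$ |
| $2j+1$, $\ 0\le j\le m$ | $0,\ \eta u_j$ | $1,\ \ \langle u_j,p\rangle$ |
| $2j$, $\ 1\le j\le m$ | $0,\ \eta e_2$ | $1,\ \ p_2$ |
| $M$ | $(s^D/\sqrt{D!},\,s)$ for $s=0,\eta,\dots,D\eta$ | $1,\ p_2,\dots,p_2^{D-1},\ \ p_1+p_2^D/\sqrt{D!}$ |

The last column is obtained by taking divided differences along the curve or line that carries the cluster. Let $\mathcal L$ be the span of these functions and $V\otimes W$. For positive numbers $\tau_1,\dots,\tau_m$ and $t>0$, let $F_t$ solve

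$$\min_{F\in\mathcal F}\|F\|^2\quad\text{s.t.}\quad\langle F-E,R\rangle=0\ \ (R\in\mathcal L),\qquad|\langle F,p_1\kappa_{2j}\rangle|\le\tau_jt\ \ (1\le j\le m).\tag{3}$$

**Lemma 7** *The solution $F_t$ is continuous in $t$. There are samples of at most $(4k)^d+5m$ points, depending on $\eta$, and numbers $\lambda_\eta>0$, such that $E\,g_{t\lambda_\eta}\to F_t$ in $\mathcal F$ as $\eta\to0$, for every $t>0$.*

**Proof.** The clusters and the screen together realize $\mathcal L$. Fix a basis of $\mathcal L$ and approximants $R_\eta$ of its members. Let $\lambda_\eta\to0$ so quickly that its product with every coefficient of every $R_\eta$ tends to zero.

For $1\le j\le m$, add the point $o'_{2j}$ obtained by moving $o_{2j}$ a distance $\lambda_\eta/\tau_j$ in the $p_1$-direction. The total number of points is at most $DK^{d-1}+D+6+5m\le(4k)^d+5m$.

With $g=F/E$, consider the functionals

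$$\langle F,R_\eta\rangle\qquad\text{and}\qquad\frac{\tau_j}{\lambda_\eta}\big(g(o'_{2j})-g(o_{2j})\big).$$

They converge in norm to the functionals in (3), which are linearly independent. So for small $\eta$ they form a basis of the span of the evaluations at the sample. Their Gram matrices converge to a positive definite matrix.

For $\lambda=t\lambda_\eta$, the constraints of (1) say that the vector of values of these functionals lies in a certain polytope, a linear image of the cube $[1,1+t\lambda_\eta]^n$. On this polytope the first group of coordinates converges uniformly to the values $\langle E,R\rangle$. The last $m$ coordinates range over exactly $\prod_j[-\tau_jt,\tau_jt]$. So the polytopes converge in the Hausdorff metric to the set of value vectors allowed by (3).

The least squared norm of a function with a given value vector is the quadratic form of the inverse Gram matrix. Minimizers converge when compact convex sets converge and quadratic forms converge to a positive definite form. This proves the convergence, and also the continuity in $t$. □

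## 6 The solution path

We first write down the optimality conditions of (3). Let $\mathcal N\subset\mathcal L$ be spanned by $V\otimes W$, all $\kappa_i$, and the functions $p_2^j\kappa_M$ with $2\le j<D$. This space is the orthogonal sum of its homogeneous parts with respect to $p$. All feasible functions have the same projection $G$ onto $\mathcal N$. Since $E$ is even in $p$, so is $G$.

The part of $\mathcal N$ of degree one in $p$ is $V_1\otimes W$. So the projection of $\langle a,p\rangle\kappa_i$ onto $\mathcal N^\perp$ is $\langle a,p\rangle\chi_i$, where $\chi_i$ is the tail of the series $\kappa_i$ from $z^K$ on. Let $\zeta_0$ and $\zeta_M$ be the projections of $p_1^2\kappa_0/\sqrt2$ and $p_2^D\kappa_M/\sqrt{D!}$ onto $\mathcal N^\perp$. They have norm at most one and are homogeneous in $p$ of degrees $2$ and $D$.

The solution lies in the span of the constraint functions. Hence

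$$F_t=G+\sum_{i=0}^M\langle a_i,p\rangle\chi_i+a_{0,2}\,\zeta_0+a_{M,1}\,\zeta_M ,\tag{4}$$

where the vectors $a_i=(a_{i,1},a_{i,2})$ are continuous in $t$ and $a_{2j+1}$ is parallel to $u_j$.

A Poisson variable $X_v$ with mean $v$ satisfies $\Pr[X_v<j]\le2^je^{-v/2}$. Since $z_iz_l\ge16k$ and $e^{-k}\le\mu$,

$$\Gamma_{il}:=\langle\chi_i,\chi_l\rangle=\mu^{(i-l)^2}\Pr[X_{z_iz_l}\ge K]\ \in\ \mu^{(i-l)^2}\cdot[1-\mu,1].$$

Put $I_i=\sum_{l\ne i}\Gamma_{il}a_l$ and $\operatorname{soft}_\tau(v)=\operatorname{sign}(v)\max\{|v|-\tau,0\}$. Insert (4) into the constraints. The coefficient $a_{2j,1}$ of an inequality constraint can be nonzero only when that constraint is tight, and then its sign is opposite to that of $\langle F_t,p_1\kappa_{2j}\rangle$. We obtain

$$\begin{aligned}
&\Gamma_{00}a_{0,1}=-I_{0,1},\qquad(\Gamma_{00}+\|\zeta_0\|^2)\,a_{0,2}=b-I_{0,2},\\
&\Gamma_{ii}a_i=-\langle u_j,I_i\rangle u_j&&(i=2j+1),\\
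&\Gamma_{ii}a_i=-\big(\operatorname{soft}_{\tau_jt}(I_{i,1}),\,I_{i,2}\big)&&(i=2j,\ 1\le j\le m),\\
&(\Gamma_{MM}+\|\zeta_M\|^2)\,a_{M,1}=-I_{M,1},\qquad\Gamma_{MM}a_{M,2}=-I_{M,2},
\end{aligned}\tag{5}$$

where $b=\langle E-G,p_1^2\kappa_0\rangle/\sqrt2$. The coefficient of $p_1^2$ in $G$ lies in $W$. Because $p_1^2W\subset\mathcal N$, this coefficient is the truncation of $\frac12e^{|q|^2/2}$ to $W$. Thus $b=\Pr[X_{z_0^2/2}\ge2k]/\sqrt2$, which lies in $[\frac12,1]$.

System (5) approximately iterates a map that folds an interval three times over itself. Repeated folding is a familiar source of exponential complexity [KM72, Tel16]. Here we must also control the feedback from later sites to earlier ones.

**Lemma 8** *If $\mu$ is a sufficiently small absolute constant, the $\tau_j$ can be chosen so that, for $N=3^{m-1}$ and some $t_0<\dots<t_N$, the numbers $a_{M,1}(t_0),\dots,a_{M,1}(t_N)$ alternate in sign and have modulus at least $c^m$.*

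**Proof.** All constants in $O(\cdot)$ in this proof are absolute.

*Feedback.* By (5), $|a_l|\le2|I_l|$ for $l\ge1$. Put

$$U_i=\sum_{l\le i}\mu^{(i+1-l)^2}|a_l|,\qquad H_i=\max_{l>i}|a_l| .$$

For $l>i$ we have $|I_l|\le U_i+3\mu H_i$. Hence $H_i\le2U_i+6\mu H_i$, and for $\mu\le1/12$,

$$H_i\le4U_i .\tag{6}$$

*The first sites.* By (6), $H_0\le4\mu|a_0|$, so $|I_0|=O(\mu^2|a_0|)$. Now (5) gives

$$a_0=(0,\beta)+O(\mu^2),\qquad\langle a_1,u_0\rangle=\mu\beta/\sqrt5+O(\mu^2).$$

Here $\beta=b/(\Gamma_{00}+\|\zeta_0\|^2)\in[\frac14,2]$ does not depend on $t$ or on the $\tau_j$. Define

$$s_j=t\,\frac{\mu\beta}{\sqrt5}\Big(\frac{\mu^2}{15}\Big)^j,\qquad\xi_j=\frac{\langle a_{2j+1},u_j\rangle}{s_j},$$

and choose $\tau_{j+1}$ so that $\tau_{j+1}t=2\mu s_j/\sqrt5$. Then $\xi_0=(1+O(\mu))/t$.

*One fold.* Call $t$ *$j$-good* if

$$|a_{2j+1-h}|\le2s_j\mu^{-2h}\qquad\text{for }0\le h\le2j+1 .$$

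Let $t$ be $j$-good, and write $i=2j+1$ and $s=s_j$. Then $U_i=O(\mu s)$, so $H_i=O(\mu s)$ by (6). The sites beyond $i+1$ thus contribute $O(\mu^2s)$ to $I_{i+1}$. Site $i-h$ contributes at most $2s\mu^{h^2+1}$. Therefore

$$I_{i+1}=\mu s\,\xi_ju_j+O(\mu^2s).\tag{7}$$

Suppose $j<m$. Since $\operatorname{soft}_\tau$ is 1-Lipschitz, (5) and (7) give

$$a_{i+1}=-\frac{\mu s}{\sqrt5}\big(2\operatorname{soft}_1(\xi_j),\ (-1)^{j+1}\xi_j\big)+O(\mu^2s).$$

The sites up to $i$ contribute $O(\mu^4s)$ to both $U_{i+1}$ and $I_{i+2}$. Hence $H_{i+1}=O(\mu^2s)$ by (6), and $I_{i+2}=\mu a_{i+1}+O(\mu^3s)$. Applying (5) at site $i+2$ gives

$$\xi_{j+1}=12\operatorname{soft}_1(\xi_j)-3\xi_j+O(\mu).\tag{8}$$

If in addition $|\xi_{j+1}|\le2$, then $t$ is $(j+1)$-good. For $h=0$ this is the assumption. For $h=1$ it follows from $|a_{i+1}|=O(\mu s)\le2s/15$, and for $h\ge2$ from $15\mu^2\le1$.

*Counting.* At $\xi_j=-2,-1,1,2$, the main term of (8) equals $-6,3,-3,6$. Take $\mu$ so small that the error in (8) is less than one. Call a closed interval a *$j$-interval* if all its points are $j$-good and $\xi_j$ maps it onto $[-2,2]$.

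Some closed subinterval of $[\frac13,2]$ is mapped onto $[1,2]$ by $\xi_0$. Its points are 0-good, because $|a_0|\le3\le2s_0\mu^{-2}$ for small $\mu$. By (8) and continuity, it contains a 1-interval.

For $1\le j<m$, a $j$-interval contains four points, in increasing or decreasing order, at which $\xi_j=-2,-1,1,2$. At these points $\xi_{j+1}$ is alternately below $-2$ and above $2$. So the interval contains three disjoint $(j+1)$-intervals. Altogether we find $3^{m-1}$ disjoint $m$-intervals in $[\frac13,2]$.

Each of them contains points with $\xi_m=2$ and with $\xi_m=-2$. By (7) and the last line of (5), $a_{M,1}$ has opposite signs at these two points, and its modulus there is at least $\mu s_m/2\ge c^m$. □

We now fix $\mu$ and let $k_0=\max\{3,\ln(1/\mu)\}$. It remains to show that the tiny coefficient $a_{M,1}$ decides the sign of $F_t-E$ on a large ball.

**Lemma 9** *There is $C_1=C_1(d)\ge12$ with the following property. If $k\ge k_0$ is odd, $m\ge1$, $r>0$ and*

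$$C_1^{\,k+m}\,(r^2/k)^{k/2}\le1,$$

*then $S_d\big((4k)^d+5m,\ r\big)\ge3^{m-1}$.*

**Proof.** Let $t$ be one of the values from Lemma 8, and write $F=F_t$ and $a=a_{M,1}$. Define

$$\Psi=\frac{\sqrt{D!}\,P(e_2)}{\|P\|^2}\,P\,\kappa_M .$$

The polynomial factor is the orthogonal projection of the unit vector $p_2^D/\sqrt{D!}$ onto $P$. In particular $\|\Psi\|\le1$, and this factor differs from $p_2^D/\sqrt{D!}$ by an element of $V_D$.

Let $\Pi$ truncate a power series to the monomials of degree less than $K$ in $p$ and less than $K$ in each coordinate of $q$. We claim that

$$\Pi(F-E-a\Psi)=0.\tag{9}$$

By (4), $F$ is the sum of an element of $V\otimes W$, terms of degree less than $D$ in $p$, and $a\,p_2^D\kappa_M/\sqrt{D!}$. So $\Pi(F-a\Psi)\in V\otimes W$. By Lemma 5(a), also $\Pi E\in V\otimes W$. On the other hand, $F-E$ is orthogonal to $V\otimes W$ by the constraints, and $\Psi$ is orthogonal to it by the definition of $V$. Applying $\Pi$ preserves this orthogonality, which proves (9).

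Let $B$ be the ball of radius $r$ with center $p=(0,11r)$, $q=0$. On $B$ we have $|x|\le12r\le\sqrt k$. Every monomial removed by $\Pi$ has total degree at least $4k$. Hence (9) and Cauchy–Schwarz give, on $B$,

$$\begin{aligned}
|F-E-a\Psi|&\le(\|F\|+|a|)\Big(\sum_{j\ge4k}\frac{|x|^{2j}}{j!}\Big)^{1/2}+\sum_{j\ge2k}\frac{|x|^{2j}}{2^jj!}\\
&\le(\|F\|+|a|+1)\,e^{k/2}\,(144r^2/k)^{2k}.
\end{aligned}$$

Lemmas 2 and 7 give $\|F\|^2\le C((4k)^d+5m)$, and Lemma 8 gives $|a|\ge c^m$. So the right-hand side is at most $|a|\,C^{k+m}(r^2/k)^{2k}$.

On $B$ we also have $|p|\ge10r$, and the angle between $p$ and $e_2$ is at most $\arcsin\frac1{11}<\frac\pi{32}$. Moreover $\kappa_M\ge e^{-12k}$, because $z_M=4\sqrt k$. By Lemma 5(b) and (c),

$$\Psi\ge\frac{(10r/36)^D}{\sqrt{D!}}\,e^{-12k}\ge c^k(r^2/k)^{3k/2}.$$

Thus $|F-E-a\Psi|\le C^{k+m}(r^2/k)^{k/2}\,|a|\Psi$ on $B$. For $C_1>C$, the function $F-E$ has the strict sign of $a$ on all of $B$.

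Convergence in $\mathcal F$ implies uniform convergence on $B$. By Lemma 7, for one sufficiently small $\eta$, the functions $g_{t_i\lambda_\eta}-1$ for $i=0,\dots,N$ are alternately positive and negative on $B$. □

**Theorem 10** *For every $d\ge3$ there are $c_0>0$ and $n_0$ such that, for $n\ge n_0$ and $0\le r\le c_0n^{1/(2d)}$,*

$$\log S_d(n,r)=\Theta\Big(\min\Big\{n,\ n^{1/d}\log\frac{n^{1/d}}{r^2}\Big\}\Big).$$

*The implied constants depend only on $d$. For $r=0$ the minimum is $n$.*

**Proof.** *Upper bound.* If two values of $\delta$ have the same states, convex combinations of their solutions are optimal for the values in between and have these states too. So the range of $\delta$ splits into at most $3^n$ intervals on which the solution is affine. Each contains at most two of the values $\delta_0,\dots,\delta_N$. Hence $S_d(n,r)\le2\cdot3^n$.

Now let $r>0$ and $k=\lceil n^{1/d}\rceil$. If a ball of radius $r$ is inside at $\lambda$ and outside at $\lambda'$, then $\|g_\lambda-g_{\lambda'}\|\ge(cr^2/k)^{dk}$ by Lemma 3. Lemma 2 gives $S_d(n,r)\le Cn(Ck/r^2)^{2dk}$.

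*Lower bound.* Since $S_d(n,r)$ is nonincreasing in $r$, we may assume $r>0$. Let $k$ be the largest odd integer with $(4k)^d\le n/2$. For large $n$ we have $k\ge\max\{k_0,n^{1/d}/8\}$. For small $c_0$, the number $L=\log(k/r^2)$ is at least $4\log C_1$ and at least $\frac12\log(n^{1/d}/r^2)$. Apply Lemma 9 with

$$m=\Big\lfloor\min\Big\{\frac n{10},\ \frac{kL}{4\log C_1}\Big\}\Big\rfloor .$$

Its hypothesis holds because $(k+m)\log C_1\le kL/2$, and the sample has at most $n$ points. □

**Corollary 1** *For fixed $d\ge3$, large $n$ and $2^{-n^{1-1/d}}\le\varepsilon\le1$,*

$$A_d(n,\varepsilon)=(n/\varepsilon)^{\Theta(n^{1/d})}.$$

**Proof.** If $\|g_\lambda-g_{\lambda'}\|\le\theta$, the two solids differ only within $\{|g_\lambda-1|\le\theta\}$. So Lemmas 2 and 4 give the upper bound. For the lower bound, apply Theorem 10 to a ball of volume $3\varepsilon$. Then $\log(n^{1/d}/r^2)=\Theta(\log(n/\varepsilon))$, and $n^{1/d}\log(n/\varepsilon)=O(n)$ in the stated range. □

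**Corollary 2** *There are samples of at most $n$ points in $\mathbb R^3$ for which the solution path of the Gaussian slab SVM has $\Omega(3^{n/5})$ bends.*

**Proof.** In Lemma 9, keep $k$ fixed, put $m=\lfloor(n-(4k)^3)/5\rfloor$, and take $r$ small. At the center of the ball, $w_\delta-\rho_\delta$ changes sign at least $3^{m-1}$ times. This requires at least $3^{m-1}/2$ linear pieces. □

## 7 Conclusions

For $d\ge3$, the piecewise linearity proved in [EGM08] cannot be strengthened to a spectrum of polynomial size, even if a constant error in volume or in Hausdorff distance is allowed. For volume, Corollary 1 determines the worst-case number of intervals up to a constant factor in the exponent.

Two questions remain. Our upper bounds hold in every dimension, but the construction needs a plane for the screen and a further axis for the chain, so the case $d=2$ is open. Also, our samples come from a limit argument that gives no bound on their spacing. We do not know whether uniformly separated points can sweep a unit ball superpolynomially often.

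## References

[BG73] Yuri Brudnyi and Michael Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[dBR90] Carl de Boor and Amos Ron. On multivariate polynomial interpolation. *Constructive Approximation*, 6:287–302, 1990.

[Ede95] Herbert Edelsbrunner. The union of balls and its dual shape. *Discrete & Computational Geometry*, 13:415–440, 1995.

[EGM08] Michael Eigensatz, Joachim Giesen, and Madhusudan Manjunath. The solution path of the slab support vector machine. In *CCCG*, 2008.

[EMM20] Tamás Erdélyi, Cameron Musco, and Christopher Musco. Fourier sparse leverage scores and approximate kernel learning. arXiv:2006.07340, 2020.

[GJM12] Bernd Gärtner, Martin Jaggi, and Clément Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3(1):168–195, 2012.

[GMLS12] Joachim Giesen, Jens Müller, Sören Laue, and Sascha Swiercy. Approximating concavely parameterized optimization problems. In *NIPS*, 2012.

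[KM72] Victor Klee and George Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175, 1972.

[MWY24] Yun Ma, Yihong Wu, and Pengkun Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[MY12] Julien Mairal and Bin Yu. Complexity analysis of the Lasso regularization path. In *ICML*, 2012.

[PW20] Yury Polyanskiy and Yihong Wu. Note on approximating the Laplace transform of a Gaussian on a complex disk. arXiv:2008.13372, 2020.

[SGS04] Bernhard Schölkopf, Joachim Giesen, and Simon Spalinger. Kernel methods for implicit surface modeling. In *NIPS*, 2004.

[Sze75] Gábor Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

[Tel16] Matus Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.
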